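# Critical Regularization and Depth-Independent Learning in Globally Gated Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian Process (GP) kernel of a Globally Gated Deep Linear Network (GGDLN) flattens with depth, and the infinitely wide network stops generalizing. Li and Sompolinsky observed that learning at finite width slows this loss of information, and suggested that it might prevent it. Their order parameters grow exponentially with depth, which left the question open. We answer it by letting the depth $L$ grow with the width $N$ and the number of examples $P$. For the squared loss and gates with concentrated overlaps, we prove that the Bayesian network has a phase transition at a critical prior variance, which we give in closed form. Below it, $O(N)$ examples suffice to learn a teacher of bounded norm, uniformly in depths up to a power of $N$. Above it, the network stays uncorrelated with the teacher until $P$ reaches $NL$, up to a logarithmic factor. For paired random threshold gates the critical weight scale is $\sigma_*\approx1.117$. For margin classification we prove that $\tilde O(N+L)$ examples suffice under strong regularization, for any input distribution and any number of gates with overlaps bounded below. In both settings the negative log evidence is at least of order $NL$, so marginal-likelihood bounds cannot explain why the network generalizes.

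## 1 Introduction

Infinitely wide networks lose information about their inputs as they become deep [3, 4]. Whether learning at finite width can prevent this is a question about the posterior, far from the GP limit. Bayesian inference at large depth has been solved for linear networks [2, 5], and depth is known to improve posterior sampling in linear matrix factorization [8]. Results for nonlinear networks rely on an approximate ansatz [7], or on activations that become linear as the depth grows together with a first-order expansion in $LP/N$ [6]. General guarantees for posterior sampling are governed by the evidence [9, 10]. For the quantized fully connected networks of [9] they ask for at least one example per neuron, which is $NL$ examples in our notation.

Li and Sompolinsky [1] introduced GGDLNs as a nonlinear architecture that can be solved at finite width. They showed numerically that kernel renormalization slows the flattening of the kernel, and suggested that finite width may prevent the loss of input information altogether. With $M$ gates their theory has an order parameter of size $M^L\times M^L$, and it assumes that $M$ and $L$ stay finite. We find that their suggestion is correct when the regularization is strong enough and fails otherwise. Our proofs use no order parameters, and they hold when $LP/N\to\infty$ with the nonlinearity at full strength in every layer.

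First, we locate the transition exactly for gates with concentrated overlaps, and compute the free energy on both sides of it. Second, we show that depth-independent learning extends to general gates and data. To our knowledge, these are the first guarantees for a Bayesian nonlinear network with an i.i.d. Gaussian prior that are uniform over polynomially large depths and use neither shaping nor skip connections. All proofs are in the Supplementary Information.

## 2 Globally gated networks at large depth

Each input $x$ comes with a fixed gate vector $g(x)\in\mathbb R^M$. Let $W_l^m\in\mathbb R^{N\times N}$ and $V\in\mathbb R^{N\times N_0}$ be the weights, and write $W_l(g)=\sum_m g_mW_l^m$. With $\mathbf e$ the first basis vector, the network is

$$v_0=\sqrt N\,\mathbf e,\qquad v_l(x)=\sqrt{\gamma/N}\;W_l(g(x))\,v_{l-1}(x),\qquad f(x)=N^{-1/2}\,v_L(x)^\top Vx. \tag{1}$$

Under the prior $\Pi$ all weights are independent standard Gaussians. This is the model of [1] with the layers numbered from the readout, whose weights are the vectors $W_1^m\mathbf e$.

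We normalize so that $|x|\le1$ and $|g|\le1$. If the original weights have variance $\sigma^2$ and at most $M_+$ binary gates are open, we divide the gates by $\sqrt{M_+}$, and the *gain* is $\gamma=\sigma^2M_+/M$. The overlap of two inputs is $G(x,x')=g(x)\cdot g(x')$. Norms $\|\cdot\|_p$, inner products $\langle\cdot,\cdot\rangle$ and traces of kernels refer to the input distribution. The $P$ training examples are i.i.d.

**Teachers:** For fixed $D\ge0$ and $B\ge1$, let $\mathcal F_D(B)$ consist of the functions

$$f_*(x)=\Theta\cdot\big(g(x)^{\otimes D}\otimes x\big),\qquad |\Theta|\le B.$$

It contains every GGDLN of depth $D$, of any width, whose effective weights have norm at most $B$.

**Posterior distribution:** The posterior is $\mathcal L\,d\Pi/Z$, where $Z=\mathbb E_\Pi\mathcal L$ is the evidence. We consider two likelihoods,

$$\mathcal L=\exp\Big(-\frac1{2T}\sum_{\mu}(f(x_\mu)-y_\mu)^2\Big), \tag{2}$$

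$$\mathcal L=\prod_\mu\mathbf 1\{y_\mu f(x_\mu)\ge1\}. \tag{3}$$

The first is the likelihood of [1]. The second is the zero-temperature limit of the hinge loss.

**Renormalized and GP kernels:** Given the $W_l$, the prior of $f$ is Gaussian with kernel

$$\tilde K(x,x')=N^{-1}\,v_L(x)\cdot v_L(x')\;\,x\cdot x'.$$

This is the finite-width counterpart of the renormalized kernel of [1]. Its prior mean is the GP kernel $K_{GP}=(\gamma G)^L\,x\cdot x'$, which flattens as $L$ grows.

## 3 Critical regularization in finite-width GGDLNs

Fix $\rho,\gamma\in(0,1)$ and $D$, and let $N\to\infty$. Everything else may depend on $N$, subject to three conditions.

- **(H1)** $|x|=|g(x)|=1$, and $w\cdot g(x)=\sqrt\rho$ for a unit vector $w$ that does not depend on $x$. For independent inputs, $\|G-\rho\|_{4L}\le1/L$.
- **(H2)** The labels are given by $y\in\mathcal F_D(B)$, with $\|y\|_2=1$, $\|y\|_4=O(1)$ and $B\le N^{1/5}$.
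- **(H3)** $\log^2N\le L\le N^{1/5}$ and $N^{-1/2}\le T=o(1/L)$.

Define

$$\varphi(u)=u-1-\log u,\qquad \beta(u)=e^{-1}u^{u/(u-1)}\quad(u>1).$$

The function $\beta$ increases from $1$ to $\infty$, and $\beta(u)<u$. Hence there is a unique $u_*$ with $\rho\beta(u_*)=1$, and $u_*>1/\rho$. The critical gain is

$$\gamma_*=\frac1{\rho u_*}\in(0,1),\qquad\text{where}\quad u_*\log u_*=(u_*-1)\log(e/\rho). \tag{4}$$

**Theorem 1.** *Assume (H1)–(H3) and use the likelihood (2). There are constants $c,C>0$, depending only on $\rho,\gamma,D$ and the bound on $\|y\|_4$, such that the following hold with probability tending to one over the training set.*

*(a) Let $\gamma<\gamma_*$ and $P=\alpha N$, with $\alpha\le N^{1/12}$ and $\epsilon:=C\log(2B)/\alpha\le1$. With posterior probability at least $1-e^{-N}$,*

$$\Pr\nolimits_x\big(|f-y|>\sqrt T\big)\le\epsilon,\qquad \|f-y\|_2^2\le T+CB^2\sqrt\epsilon. \tag{5}$$

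*If the last bound is at most $1/4$, then also $\langle y,\tilde Ky\rangle\ge cB^{-2}\operatorname{Tr}\tilde K$.*

*(b) Let $\gamma>\gamma_*$ and $P\log(1/T)\le cNL$. With posterior probability at least $1-e^{-cNL}$,*

$$|\langle f,y\rangle|\le e^{-cL},\qquad\langle y,\tilde Ky\rangle\le e^{-cL},\qquad\|f-y\|_2^2\ge1-2e^{-cL}.$$

*(c) Let $P=\alpha N$ with $\alpha\ge C$ fixed. Then, in probability,*

$$-\frac{2\log Z}{NL}\longrightarrow\begin{cases}\varphi\big(1/(\gamma\rho)\big),&\gamma<\gamma_*,\\ (u_*-1)\log(1/\gamma),&\gamma>\gamma_*.\end{cases}$$

For every $\gamma<1$ and $N\le P\le N^2$, the first bound in (5) also holds with $\epsilon=CNL/P+o(1)$ (Section B.3).

**Origin of the transition:** A typical layer multiplies $|v|^2$ by $\gamma<1$, so fitting the labels requires atypical layers. A layer can stretch one direction of the shared matrix $W_l(w)$ by a factor $u$ in squared length, at a cost of $N\varphi(u)/2$ in log probability. All inputs then share a channel with gain $\gamma\rho u$.

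One way to fit the data is to keep this channel open in every layer, with $u=1/(\gamma\rho)$. Another is to use a larger $u$ in only a fraction of the layers. The other layers then flatten the kernel, and the labels are memorized. The cost of the second strategy is proportional to $\varphi(u)/\log(\rho u)$, which is minimized at $u_*$. The required fraction of layers is below one exactly when $\gamma>\gamma_*$. Section B.2 shows that no other strategy is cheaper.

**Comparison with the GP limit:** By (H1), $\langle y,K_{GP}y\rangle\le B^2\gamma^L(\rho+1/L)^L$, while $\operatorname{Tr}K_{GP}=\gamma^L$. The GP posterior mean $\bar f$ has squared kernel norm at most $|Y|^2/T$, where $Y$ is the label vector. Therefore

$$\langle\bar f,y\rangle^2\le CB^2(\gamma\rho)^L|Y|^2/T,$$

and the infinitely wide network needs exponentially many examples in $L$. For bounded $B$, the finite network needs $O(N)$ examples below $\gamma_*$, and its kernel keeps a constant alignment with the teacher.

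**Random threshold gates:** Let $z$ be uniform on $\{\pm1\}^d$ and $x=(a_iz_i)_i$, with $\sum a_i^2=1$ and all $a_i\ne0$. Take the $M$ gates $\mathbf 1\{\pm\nu_m\cdot z>0\}$ with independent standard Gaussian vectors $\nu_m$. These are the random gates of [1], each paired with its complement.

Exactly half of them are open, so $\rho=1/2$, $w=\mathbf 1/\sqrt M$ and $\gamma=\sigma^2/2$. Given $z$ and $z'$, the difference $G-1/2$ is an average of $M/2$ bounded independent variables with mean $\pi^{-1}\arcsin(z\cdot z'/d)$. Its $L^p$ norm is thus $O(\sqrt{p/M}+\sqrt{p/d})$. By Markov's inequality, (H1) holds with high probability when $d,M\ge CL^3$.

Equation (4) gives $u_*\approx3.206$ and $\sigma_*\approx1.117$. This is well below the value $\sqrt2$ at which the prior preserves the norm of the signal. The teacher $y=z_1$ has $B=1/|a_1|$. The nonlinear teacher $\sqrt2\,z_1\mathbf 1\{\nu_1\cdot z>0\}$ has $D=1$ and $B=\sqrt M/|a_1|$.

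## 4 Generalization with arbitrary gates

We now drop the concentration of the overlaps. We ask only that any two training inputs share a fixed fraction of open gates.

**Theorem 2.** *For every $\rho\in(0,1)$ there is $\gamma_0(\rho)>0$ with the following property. Let $0<\gamma\le\gamma_0$ and $D\ge0$, and let $C=C(\rho,\gamma,D)$ be large enough. Take any $M$ and $N_0$, any gates, and any distribution of examples with labels $\pm1$. Suppose that $P\ge2$, $L\ge D+\log(2N)$ and $N\ge CB^2\log P$, and use the likelihood (3).*

*With probability at least $1-e^{-N}$ over the training set, the following implication holds. If $G(x_\mu,x_\nu)\ge\rho$ for all $\mu,\nu$, and some $f_*\in\mathcal F_D(B)$ has $y_\mu f_*(x_\mu)\ge1$ for all $\mu$, then with posterior probability at least $1-e^{-N}$,*

$$\Pr\nolimits_{x,y}\big(yf(x)<1\big)\le\frac CP\Big[N\log\big(B(2+P/N)\big)+L\log P\Big]. \tag{6}$$

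For $P=\alpha N$ and $L\le N/\log P$, the error is $O(\log(B(2+\alpha))/\alpha)$. This bound does not depend on the depth, the number of gates or the input dimension.

**The evidence does not control generalization:** Apply Markov's inequality to a moment of $f(x_1)$ whose order is a small multiple of $N$. This gives $Z\le e^{-cNL}$ once $L\ge C\log N$. A bound of the form $\log(1/Z)/P$ [9, 10] is therefore vacuous for $P<cNL$. Theorem 2 holds because almost all of this cost pays for amplifying the signal, and every network that fits the data must pay it.

**Method:** We measure the cost of amplification by tilting the prior with $\prod_{\mu\in S}|v_{L-D}(x_\mu)|^2$, for a multiset $S$ of $O(N)$ training inputs. Under the tilt every layer is close to rank one, along a direction given by the Sinkhorn scaling [13] of the overlaps. In a moving frame, the tilted prior is strongly log-concave near this configuration. This lets us compute the evidence up to a factor $e^{\tilde O(N+L)}$, and the cost of order $NL$ cancels from the posterior.

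The use of priors indexed by small subsamples comes from PAC-Bayes sample compression [12]. Low-rank intermediate layers also appear in deep networks of minimal weight norm [11].

## 5 Discussion

Finite width prevents the loss of input information in deep GGDLNs, provided that the prior is sufficiently contracting. Under (H1), the required strength of regularization is given exactly by (4). Weaker regularization lets the network reach the scale of the labels without carrying information through all of its layers.

The results have limitations. Theorem 1 takes $T\to0$ at a controlled rate and does not treat $T=0$. Its two phases are separated in mean squared error when $B$ is bounded. For teachers with large $B$, only the first bound in (5) is informative, and we have no converse in that error measure. In Theorem 2 the constant $\gamma_0$ is not sharp, and we do not know whether the term $L\log P$ is needed when $L\gg N$. We also do not know whether that theorem holds for the squared loss. Finally, both theorems describe the equilibrium posterior and say nothing about the time needed to reach it.

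---

# Supplementary Information

## A Gaussian tools

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $g_\mu=g(x_\mu)$. We also view $W_l$ as a map on $\mathbb R^M\otimes\mathbb R^N$, with $W_l(g\otimes v)=W_l(g)v$. Constants may change from line to line.

We use Gaussian concentration, $\chi^2$ tail bounds, and the bound $\Pr(\|W\|>2\sqrt N+s)\le e^{-s^2/2}$ for a standard Gaussian $N\times N$ matrix [17, 18].

**Wick expansion.** Consider

$$H(z_1,\dots,z_k)=\mathbb E\prod_{i=1}^k|W_t(g_i)\cdots W_1(g_i)z_i|^2.$$

By Wick's formula, $H$ is a sum over choices of one pairing of the $2k$ factors in each layer. Each term is a power of $N$, times $k$ overlaps $g_i\cdot g_j$ per layer, times $k$ inner products $z_i\cdot z_j$. Every index occurs twice in each layer and twice among the inner products. If the overlaps are nonnegative, $H$ is thus a polynomial in the $z_i\cdot z_j$ with nonnegative coefficients.

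**Moving frame.** Given a unit vector $w$, set $\mathbf e_0=\mathbf e$. Define $r_l>0$ and unit vectors $\mathbf e_l$ by $W_l(w)\mathbf e_{l-1}=r_l\mathbf e_l$. Choose orthogonal matrices $O_l$, measurable in $\mathbf e_l$, with $O_l\mathbf e_l=\mathbf e$ and $O_0=I$. Replace $W_l^m$ by $O_lW_l^mO_{l-1}^\top$, which rotates $v_l$ by $O_l$.

By rotation invariance, the new layers are independent. They satisfy $W_l(w\otimes\mathbf e)=r_l\mathbf e$ with $r_l^2\sim\chi^2_N$, and they are independently standard Gaussian on $(w\otimes\mathbf e)^\perp$.

**Random projections.** Passing through $j$ layers applies to $g^{\otimes j}\otimes v$ a composition $R$ of $j$ independent maps $I\otimes N^{-1/2}W$. This is a tensor sketch [15].

**Lemma 1.** *Fix $q\ge2$ tensors and suppose $\eta=Cj\sqrt{\log q/N}\le1$. With probability at least $0.99$, $|Ra\cdot Rb-a\cdot b|\le\eta|a||b|$ for all pairs $a,b$ among them.*

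*Proof.* One map multiplies the squared norm of a fixed tensor by a convex combination of independent variables $\chi_N^2/N$. For $t\le1$, this factor lies in $1\pm t$ except with probability $2e^{-cNt^2}$. Apply this in each layer to the tensors $a/|a|\pm b/|b|$, and polarize. ∎

**Lemma 2 (the last layers can implement the teacher).** *Let $f_*\in\mathcal F_D(B)$, $\ell=L-D$ and $2\le P\le e^{cN}$. Fix $W_1,\dots,W_\ell$. Suppose that a unit vector $\mathbf u$ satisfies $A_\mu:=\mathbf u\cdot v_\ell(x_\mu)\ge|v_\ell(x_\mu)|/C_*$ for all $\mu$. Then, with probability at least $e^{-3N}$ over the other weights, for all $\mu$,*

$$\big|f(x_\mu)-\gamma^{D/2}A_\mu f_*(x_\mu)/B\big|\le C\,C_*\gamma^{D/2}A_\mu\sqrt{\log P/N}.$$

*Proof.* View $\Theta$ as a map from $\mathbb R^{N_0}$ to $(\mathbb R^M)^{\otimes D}$. Put $a_\mu=g_\mu^{\otimes D}\otimes v_\ell(x_\mu)$ and $b_\mu=\Theta x_\mu\otimes\mathbf u/B$. Then $a_\mu\cdot b_\mu=A_\mu f_*(x_\mu)/B$ and $v_L(x_\mu)=\gamma^{D/2}Ra_\mu$.

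Define $V_*x=R(\Theta x\otimes\mathbf u)/B$, so that $\mathbb E|V_*|^2\le1$. With probability at least $0.74$, we have $|V_*|^2\le4$ and Lemma 1 holds for the $a_\mu$ and $b_\mu$. Writing $V=\sqrt NV_*+V'$,

$$f(x_\mu)=\gamma^{D/2}\big[Ra_\mu\cdot Rb_\mu+N^{-1/2}(Ra_\mu)^\top V'x_\mu\big].$$

The set of $V'$ with $|(Ra_\mu)^\top V'x_\mu|\le C\sqrt{\log P}\,|Ra_\mu|$ for all $\mu$ is symmetric and has Gaussian measure at least $1/2$. Shifting a symmetric set by $h$ multiplies its Gaussian measure by at least $e^{-|h|^2/2}$. Here this factor is at least $e^{-2N}$. ∎

## B Derivation of the critical gain

Assume (H1)–(H3), $P\le N^2$ and $N$ large. Put

$$u_\gamma=\frac1{\gamma\rho},\qquad\Lambda(u)=(u-1)\log\big(\gamma\rho\beta(u)\big).$$

Since $\Lambda'(u)=\log(\gamma\rho u)$, the function $\Lambda$ has its unique minimum at $u_\gamma$. Direct calculation gives

$$\Lambda(u_\gamma)=-\varphi(u_\gamma),\qquad\Lambda(u_*)=-(u_*-1)\log(1/\gamma),\qquad\varphi(u_*)=(u_*-1)\log(1/\gamma_*). \tag{7}$$

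By Chebyshev's inequality we may assume that $|Y|^2\le2P+N$.

### B.1 The shared channel

**Lemma 3.** *Let $u$ lie in a fixed compact subset of $(1/\rho,\infty)$, let $\ell\le L$, and put $\eta=N^{-3/10}\sqrt{\log N}$. With prior probability at least $\exp(-N\ell\varphi(u)/2-N)$, for all $\mu$,*

$$\mathbf e_\ell\cdot v_\ell(x_\mu)=\sqrt N(\gamma\rho u)^{\ell/2}(1+O(\eta)),\qquad|v_\ell(x_\mu)|\le C\,\mathbf e_\ell\cdot v_\ell(x_\mu).$$

*Proof.* Work in the moving frame of $w$, and condition on $r_l^2\in[Nu,Nu+1]$ for all $l\le\ell$. By Stirling's formula, each of these events has probability at least $cN^{-1/2}e^{-N\varphi(u)/2}$.

Given the earlier layers,

$$W_l(g_\mu\otimes v)=\sqrt\rho\,(\mathbf e\cdot v)\,r_l\mathbf e+\zeta,\qquad\zeta\sim\mathcal N(0,\tau^2I),\quad\tau\le|v|.$$

Let $\delta=\sqrt{\log N/N}$. With probability at least $1/2$, all of these noise vectors satisfy $|\mathbf e\cdot\zeta|\le C\delta\sqrt N\tau$ and $|\zeta|\le(1+C\delta)\sqrt N\tau$. For $A_l=\mathbf e\cdot v_l(x_\mu)$ and $\theta_l=|v_l(x_\mu)|^2/A_l^2$, this gives

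$$A_l=\sqrt{\gamma\rho u}\,A_{l-1}\big(1+O(\delta\sqrt{\theta_{l-1}})\big),\qquad\theta_l\le1+\big(1+O(\delta\sqrt{\theta_{l-1}})\big)\frac{\theta_{l-1}}{\rho u}.$$

By induction, $\theta_l\le2/(1-1/(\rho u))$. The accumulated relative error in $A_\ell$ is $O(L\delta)=O(\eta)$. ∎

### B.2 Moments of order $N$

**Lemma 4.** *Let $n$ be a multiple of $4$, and put $u=1+n/N$.*

*(i) For $u$ in a fixed compact subset of $(1,\infty)$,*

$$\mathbb E_\Pi\langle y,\tilde Ky\rangle^{n/2}\le(CB^2)^{n/2}e^{NL\Lambda(u)/2}.$$

*(ii) For $u$ in a fixed compact subset of $(u_*,\infty)$,*

$$\mathbb E_\Pi\|v_L\|_4^n+\mathbb E_\Pi\|f\|_4^n\le(CN)^{n/2}e^{NL\Lambda(u)/2}.$$

*Proof.* Let $\rho_+=\rho+1/L$, so that $\rho_+^L\le C\rho^L$. Comparing a sum with an integral gives

$$\mathbb E(\chi_N^2/N)^{n/2}=\prod_{j<n/2}(1+2j/N)\le\beta(u)^{n/2}. \tag{8}$$

We use Finner's inequality [16]: if each of several independent variables occurs in at most $p$ of the factors $F_a$, then $\mathbb E\prod|F_a|\le\prod\|F_a\|_p$.

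(i) Write the power as an average over $n$ independent inputs, and expand by Wick's formula. Use $|y|\le B$ and $|x\cdot x'|\le1$. Each input occurs in $L$ overlaps, so Finner's inequality lets us replace every overlap by $\rho_+$. The resulting sum is $B^nN^{-n/2}\mathbb E|v_L|^n$ for a linear network with gain $\gamma\rho_+$. Now apply (8).

(ii) Write $\|v_L\|_4^n$ as an average of $\prod_{i\le n/4}|v_L(x_i)|^4$ over independent inputs. In the Wick expansion, the overlap of an input with itself is $1$. Each input occurs in at most $4L$ other overlaps, which Finner's inequality replaces by $\rho_+$.

The resulting sum corresponds to gate vectors $\sqrt{\rho_+}\,w+\sqrt{1-\rho_+}\,w_i$, with $w,w_1,w_2,\dots$ orthonormal. Given the shared matrices $W_l(w)$, their trajectories are i.i.d. After removing the factor $(N\gamma^L)^{n/2}$, each trajectory follows

$$\bar v_0=\mathbf e,\qquad\bar v_l=N^{-1/2}\big(\sqrt{\rho_+}\,\bar W_l\bar v_{l-1}+\sqrt{1-\rho_+}\,|\bar v_{l-1}|\,\xi_l\big),$$

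with standard Gaussian matrices $\bar W_l$ and vectors $\xi_l$. Let $\|\cdot\|_\xi$ be the $L^4$ norm over the $\xi_l$, and let $\|\cdot\|_n$ be the $L^n$ norm over the $\bar W_l$. Define

$$a_l=\big\|\,\|\bar v_l\|_\xi\big\|_n,\qquad b_l=\sup_{|s|=1}\big\|\,\|s\cdot\bar v_l\|_\xi\big\|_n.$$

We have shown that $\mathbb E_\Pi\|v_L\|_4^n\le(N\gamma^L)^{n/2}a_L^n$. Put $\lambda=\sqrt{\rho_+\beta(u)}$. Since $u>u_*$, we have $\lambda\ge1+c$.

The length and direction of $\bar W_l^\top s$ are independent of each other and of the past. So (8) and the triangle inequality give

$$b_l\le\lambda b_{l-1}+Ca_{l-1}/\sqrt N.$$

Next, fix the earlier matrices and regard $\|\bar v_l\|_\xi$ as a function of $\bar W_l$. Its fourth moment is $(1+2/N)\|\bar v_{l-1}\|_\xi^4$. Applying the triangle inequality in $L^2$ to the sum over rows shows that its Lipschitz constant is at most $N^{-1/2}\sup_{|s|=1}\|s\cdot\bar v_{l-1}\|_\xi$. By a $1/2$-net of size $5^N$, this supremum has $L^n$ norm at most $2\cdot5^{N/n}b_{l-1}$. Gaussian concentration therefore gives

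$$a_l\le(1+1/N)a_{l-1}+Cb_{l-1}.$$

For a large constant $C'$, the quantity $b_l+C'a_l/\sqrt N$ thus grows by a factor of at most $\lambda+CC'/\sqrt N$ per layer. Since $L\le\sqrt N$, we obtain $b_l\le C\lambda^l$. Summing the recursion for $a_l$ then gives $a_L\le C\lambda^L$, which proves the bound for $v_L$.

Given the $W_l$, we have $f(x)\sim\mathcal N(0,|v_L(x)|^2/N)$. Minkowski's inequality gives $\mathbb E_V\|f\|_4^n\le(n/N)^{n/2}\|v_L\|_4^n$. ∎

From now on, let $n$ be the multiple of $4$ nearest to $(u_\gamma-1)N$, and put

$$\mathcal M=N^{n/2}e^{-NL\varphi(u_\gamma)/2}.$$

By (7), the right side of Lemma 4(ii) is then at most $e^{CN}\mathcal M$.

### B.3 Strong regularization: Theorem 1(a)

**Lower bound on the evidence.** Let $P\ge N$ and $\ell=L-D$. Choose $u$ so that $N(\gamma\rho u)^\ell\gamma^D=B^2$. Then $\log(u/u_\gamma)=O(\log N/L)$. Taylor expansion in $\log u$, together with $L\ge\log^2N$, gives

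$$\ell\varphi(u)\le L\varphi(u_\gamma)+(u_\gamma-1)\log(B^2/N)+C.$$

Since $u_\gamma>1/\rho$, Lemmas 3 and 2 apply. With prior probability at least $\mathcal MB^{-n}e^{-CN}$, they give $|f(x_\mu)-y_\mu|\le C\eta(1+|y_\mu|)$ for all $\mu$. Hence, for every $\gamma<1$,

$$Z\ge\mathcal MB^{-n}\exp\big(-CN-CPN^{-1/10}\log N\big). \tag{9}$$

For $\alpha\le N^{1/12}$, the last term in the exponent is $o(N)$.

**Networks with large error.** Call $f$ *bad* if $\Pr_x(|f-y|>\sqrt T)>\epsilon$. For a fixed bad $f$,

$$\mathbb E_{\rm data}\,\mathcal L\le\big(1-\epsilon(1-e^{-1/2})\big)^P\le e^{-\epsilon P/3}. \tag{10}$$

Together with (9) and Markov's inequality, this proves the remark after Theorem 1.

To remove the factor $L$, we use that $f$ cannot be small. By the Paley–Zygmund inequality there is $c_0>0$ such that, with probability tending to one, at least $2c_0P$ labels have $|y_\mu|\ge1/2$. Let $\mathcal S$ be the event that $|f(x_\mu)|\ge1/4$ for at least $c_0P$ indices. Outside $\mathcal S$ we have $\mathcal L\le e^{-c_0P/(32T)}$. This is negligible against (9), because $1/T\gg L$.

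Let $c_1$ be a small constant, and take $\alpha$ large enough that $2c_0P\ge n$. If $\|f\|_4\le c_1$, then

$$\Pr\nolimits_{\rm data}(\mathcal S)\le2^P(16\|f\|_2^2)^{c_0P}\le e^{-P}(\|f\|_4/c_1)^n. \tag{11}$$

Use (11) when $\|f\|_4\le c_1$, and (10) otherwise. Every bad $f$ then satisfies

$$\mathbb E_{\rm data}[\mathcal L\mathbf 1_{\mathcal S}]\le e^{-\epsilon P/3}(\|f\|_4/c_1)^n.$$

For $\gamma<\gamma_*$ we have $u_\gamma>u_*$, so Lemma 4(ii) applies. By Markov's inequality, with probability at least $1-e^{-N}$,

$$\mathbb E_\Pi[\mathcal L\mathbf 1_{\mathcal S}\mathbf 1_{\rm bad}]\le e^{CN-\epsilon P/3}\mathcal M.$$

Dividing by (9) proves the first bound in (5).

**Mean squared error.** Lemma 4(ii), (9) and $\mathcal L\le1$ show that $\|f\|_4\le CB$ with posterior probability at least $1-e^{-2N}$. For $f$ that is not bad, $\|f-y\|_2^2\le T+\sqrt\epsilon\,\|f-y\|_4^2$. This gives the second bound.

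**Alignment.** Under $\Pi$ we can write $\langle f,y\rangle=\zeta\langle y,\tilde Ky\rangle^{1/2}$, where $\zeta$ is a standard Gaussian independent of the $W_l$. Suppose that $\|f-y\|_2\le1/2$ and $\langle y,\tilde Ky\rangle\le\theta\operatorname{Tr}\tilde K$. Then $\langle f,y\rangle\ge1/2$, and so $4\theta\zeta^2\|v_L\|_4^2/N\ge1$. By Lemma 4(ii), this event has prior probability at most $(C\theta)^{n/2}\mathcal M$. For $\theta=c/B^2$ this is at most $e^{-2N}Z$. ∎

### B.4 Weak regularization: Theorem 1(b)

Let $\gamma>\gamma_*$ and $P\le NL$. We first show that

$$Z\ge\exp\big(NL\Lambda(u_*)/2-CN-CP\log(1/T)\big). \tag{12}$$

**Amplification.** Let $j=\lceil C\log N\rceil$, $\ell=L-2j-1$ and $\ell_1=\lceil L\log\gamma/\log\gamma_*\rceil$. For large $N$ we have $\ell_1\le\ell$.

Apply Lemma 3 with $u=u_*$ to the first $\ell_1$ layers. With probability at least $1/2$, each further layer up to $\ell$ multiplies every $|v(x_\mu)|^2$ by $\gamma(1+O(\sqrt{\log N/N}))$. Then

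$$A_\mu^2:=\gamma^{2j+1}|v_\ell(x_\mu)|^2/N\asymp\gamma^L\gamma_*^{-\ell_1}\asymp1\qquad\text{for all }\mu.$$

By (7), this event has prior probability at least $\exp(NL\Lambda(u_*)/2-CN)$.

**Memorization.** By (H1) and a union bound, with probability tending to one, $|G(x_\mu,x_\nu)|\le(1+\rho)/2$ for all $\mu\ne\nu$. Consider the unit tensors

$$a_\mu=g_\mu^{\otimes j}\otimes\frac{v_\ell(x_\mu)}{|v_\ell(x_\mu)|},\qquad a'_\mu=g_\mu^{\otimes j}\otimes x_\mu.$$

Within each family, distinct tensors have inner product at most $N^{-10}$ in absolute value.

Let $R$ be the sketch formed by layers $\ell+1,\dots,\ell+j$. Let $R'$ be the sketch formed by $V$ and the transposes of the last $j$ layers. Then

$$f(x_\mu)=A_\mu\,(R'a'_\mu)^\top W_{\ell+j+1}(g_\mu)\,Ra_\mu.$$

Given all other weights, these outputs are Gaussian with a covariance matrix $K$. By (H1), $G-\rho$ is positive semidefinite. The Schur product theorem therefore gives $K\succeq\rho K'$, where

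$$K'_{\mu\nu}=A_\mu A_\nu\,(Ra_\mu\cdot Ra_\nu)\,(R'a'_\mu\cdot R'a'_\nu).$$

Put $t_\nu=y_\nu/A_\nu^2$. Then $(K't)_\mu=A_\mu\,Ra_\mu\cdot Rb_\mu$, with

$$b_\mu=\sum_\nu\frac{y_\nu}{A_\nu}\,(R'a'_\mu\cdot R'a'_\nu)\,a_\nu.$$

Let $\eta'=Cj\sqrt{\log N/N}$. Lemma 1, applied to $R'$, gives

$$|b_\mu|\le C(|y_\mu|+\eta'|Y|),\qquad A_\mu\,a_\mu\cdot b_\mu=y_\mu+O(\eta'|y_\mu|+N^{-9}|Y|).$$

Now apply Lemma 1 to $R$, which is independent of the $b_\mu$. With probability at least $0.98$ in total, $K_{\mu\mu}\le C$ for all $\mu$ and

$$|K't-Y|^2\le C(\eta'^2+P\eta'^4)|Y|^2\le T|Y|^2.$$

The variational formula for ridge regression then gives

$$Y^\top(K+T)^{-1}Y\le Y^\top(\rho K'+T)^{-1}Y\le\frac{t^\top K't}{\rho}+\frac{|Y-K't|^2}T\le C|Y|^2.$$

Also $\det(I+K/T)\le(1+C/T)^P$. Averaging $\mathcal L$ over the remaining layer yields

$$\det(I+K/T)^{-1/2}\exp\big(-\tfrac12Y^\top(K+T)^{-1}Y\big),$$

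and (12) follows.

**Conclusion.** We have $\mathbb E_\Pi\langle f,y\rangle^n\le n^{n/2}\,\mathbb E_\Pi\langle y,\tilde Ky\rangle^{n/2}$. By Lemma 4(i), the prior probability that $|\langle f,y\rangle|$ or $\langle y,\tilde Ky\rangle$ exceeds $e^{-cL}$ is at most

$$\exp\big(NL\Lambda(u_\gamma)/2+cnL+CN\log N\big).$$

Since $u_\gamma\ne u_*$, we have $\Lambda(u_\gamma)<\Lambda(u_*)$. Divide by (12) and take $c$ small. The bound on the mean squared error follows from $\|f-y\|_2^2\ge1-2\langle f,y\rangle$. ∎

### B.5 Free energy: Theorem 1(c)

The lower bounds on $Z$ are (9) and (12).

For the upper bound, let $n'$ be any multiple of $4$ with $n'\le2c_0P$. Use (11) with $n'$ in place of $n$ when $\|f\|_4\le c_1$, and use $\mathcal L\le1$ otherwise. With probability tending to one,

$$Z\le e^{CN}\,\mathbb E_\Pi\|f\|_4^{n'}+e^{-c_0P/(32T)}.$$

Apply Lemma 4(ii) with $1+n'/N$ tending to a fixed $u>u_*$. Take $u=u_\gamma$ if $\gamma<\gamma_*$, and let $u\downarrow u_*$ if $\gamma>\gamma_*$. The limits are then given by (7). ∎

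## C Derivation of the bound for arbitrary gates

### C.1 The common direction of positively correlated vectors

**Lemma 5.** *Suppose that $0<r\le\phi_i\cdot\phi_j\le1$ for all $i,j\le k$. There is a unit vector $\omega$, which we call the centre, such that*

$$\omega=\frac1k\sum_i\frac{\phi_i}{\omega_i},\qquad\omega_i:=\omega\cdot\phi_i\in[r,1].$$

*It has the following properties.*

1. *If $\phi\cdot\phi_i\ge r$ for all $i$, then $\omega\cdot\phi\ge r$.*
2. *The matrix $\Sigma=k^{-1}\sum_i\phi_i\phi_i^\top/\omega_i^2$ satisfies $\Sigma\omega=\omega$, $\operatorname{Tr}\Sigma\le r^{-2}$, and $\Sigma\preceq1-r$ on $\omega^\perp$.*
3. *If $\omega'\cdot\phi_i>0$ for all $i$, then $|\omega'-\omega|\le\big|\omega'-k^{-1}\sum_i\phi_i/(\omega'\cdot\phi_i)\big|$.*

*Proof.* Maximize the $1$-strongly concave function $k^{-1}\sum_i\log(\omega\cdot\phi_i)-|\omega|^2/2$ on the cone where it is defined. Stationarity gives the equation for $\omega$, which implies $|\omega|=1$. Hence $\omega_i\le1$, and property 1 and the bound $\omega_i\ge r$ follow. Property 3 is strong concavity.

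The matrix with entries $\phi_i\cdot\phi_j/(k\omega_i\omega_j)$ has the same nonzero eigenvalues as $\Sigma$. It is doubly stochastic with entries at least $r/k$. So all of its eigenvalues but one are at most $1-r$. ∎

### C.2 One tilted layer

**Lemma 6.** *For $r,\varepsilon\in(0,1)$ there are $\kappa,c>0$ such that the following holds when $k\ge\kappa N$ and $N\ge2$.*

*Let $J_1,\dots,J_q$, with $q\le2e^N$, be linear maps of norm at most $1$ from $\mathbb R^N$ to a Euclidean space. Let $\phi_1,\dots,\phi_k$ be as in Lemma 5, each the image of a unit vector under some $J_a$. Let $H(z_1,\dots,z_k)$ be a nonnegative function that is a convex combination of products of $k$ inner products $z_i\cdot z_j$, with every index occurring twice in each product.*

*Tilt the law of a standard Gaussian map $W$ into $\mathbb R^N$ by $H(W\phi_1,\dots,W\phi_k)$. Write $W=\xi\omega^\top+W'$, where $\xi=W\omega$. Then, with tilted probability at least $1-e^{-ck}$,*

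$$|\xi|^2=2k\,(1+O_r(\varepsilon)),\qquad\max_a\|W'J_a\|\le\varepsilon\sqrt{2k}.$$

*The constant $c$ does not change when $\kappa$ is increased.*

*Proof.* Put $\Omega=(2k/e)^k\prod_i\omega_i^2$ and $m=\max_a\|W'J_a\|$.

*Normalization.* The events $|\xi|^2\ge2k$ and $m\le C\sqrt N$ are independent. Their probabilities are at least $e^{-k}$ and $1/2$. On both,

$$W\phi_i\cdot W\phi_j\ge2k\,\omega_i\omega_j\big(1-C\sqrt{N/k}\big).$$

Hence $\mathbb EH\ge\Omega\,e^{-C\sqrt{kN}}$.

*Upper bound.* Let $b=\operatorname{Tr}(W'\Sigma W'^\top)$, so that $b\le m^2/r^2$, and let $t=(|\xi|^2+b)/(2k)$. The Cauchy–Schwarz and AM–GM inequalities give

$$H\le\prod_i|W\phi_i|^2\le\prod_i\omega_i^2\cdot(|\xi|^2+b)^k=\Omega\exp\Big(\frac{|\xi|^2+b}2-k\varphi(t)\Big).$$

There is no cross term, because $\Sigma\omega=\omega$ and $W'\omega=0$.

By Lemma 5, $\mathbb Ee^{b/2}\le e^{CN}$. Tilting by $e^{b/2}$ makes the rows of $W'$ i.i.d. centred Gaussian vectors with covariance at most $1/r$. For large $\kappa$, the operator norm bound and a union bound therefore give

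$$\mathbb E\big[e^{b/2}\,\mathbf 1\{m>\varepsilon\sqrt{2k}\}\big]\le e^{CN-ck}.$$

*Two exceptional events.* If $|t-1|>\varepsilon$, then $\varphi(t)\ge c(1+t)$, so $k\varphi(t)\ge ck+c|\xi|^2/2$. This event contributes at most $\Omega\,e^{-ck+CN}$ to $\mathbb EH$.

If $|t-1|\le\varepsilon$, then $|\xi|^2\le4k$. Moreover $\mathbb E[e^{|\xi|^2/2}\mathbf 1\{|\xi|^2\le4k\}]\le(Ck/N)^{N/2}$. So the event that $|t-1|\le\varepsilon$ and $m>\varepsilon\sqrt{2k}$ contributes at most $\Omega\,(Ck/N)^{N/2}e^{CN-ck}$.

For large $\kappa$, both contributions are exponentially small in $k$ relative to $\mathbb EH$. Outside the two events, $|t-1|\le\varepsilon$ and $b\le2k\varepsilon^2/r^2$, which gives the claim. ∎

### C.3 Products of nearly rank-one matrices

Let $Q=\mathbf e\mathbf e^\top$, and define

$$\Psi(X_1,\dots,X_n)=\log\mathbf e^\top(Q+X_n)\cdots(Q+X_1)\mathbf e.$$

The next lemma is a quantitative form of the analyticity argument in [14]. Its constants do not depend on $n$ or $N$.

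**Lemma 7.** *Suppose that all $\|X_j\|\le\delta\le1/20$. Then $(Q+X_n)\cdots(Q+X_1)\mathbf e=p(\mathbf e+z)$, with $z\perp\mathbf e$, $|z|\le1$ and $p\ge(1-\sqrt2\delta)^n$. Moreover,*

$$|\mathrm d\Psi[Y]|\le C\sum_j\|Y_j\|,\qquad\mathrm d^2\Psi[Y,Y]\le2\sum_{j<n}\mathbf e^\top Y_{j+1}(I-Q)Y_j\mathbf e+C\delta\sum_j\|Y_j\|^2.$$

*Proof.* Allow complex matrices of norm at most $1/10$. Write the partial products as $p_j(\mathbf e+z_j)$, with $\mathbf e^\top z_j=0$. Then

$$\frac{p_j}{p_{j-1}}=1+\mathbf e^\top X_j(\mathbf e+z_{j-1}),\qquad z_j=\frac{(I-Q)X_j(\mathbf e+z_{j-1})}{1+\mathbf e^\top X_j(\mathbf e+z_{j-1})}.$$

The map $z_{j-1}\mapsto z_j$ preserves the unit ball and is $1/2$-Lipschitz on it. This gives the first claim.

We have $\Psi=\sum_j\log(p_j/p_{j-1})$. In the $j$-th term, restart the recursion from $z_{j-s-1}=0$ for $s=0,\dots,j-1$, and take successive differences. This writes $\Psi=\sum_{j,s}\psi_{j,s}$, where $\psi_{j,s}$ is holomorphic, depends only on $X_{j-s},\dots,X_j$, and is bounded by $C2^{-s}$.

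Where all norms are at most $1/20$, Cauchy's estimates bound the first and third derivatives of $\psi_{j,s}$ by $C2^{-s}$, with respect to the norm $\max_{j-s\le i\le j}\|Y_i\|$. Summing over $j$ and $s$ gives the bound on $\mathrm d\Psi$. It also shows that $\mathrm d^2\Psi[Y,Y]$ differs from its value at $X=0$ by at most $C\delta\sum_j\|Y_j\|^2$. Expanding the product shows that this value is

$$-\sum_j(\mathbf e^\top Y_j\mathbf e)^2+2\sum_{j<n}\mathbf e^\top Y_{j+1}(I-Q)Y_j\mathbf e.\qquad∎$$

### C.4 The tilted prior

For a multiset $S$ of training indices, define

$$h_\mu=\log|v_\ell(x_\mu)|^2,\qquad m(S)=\mathbb E_\Pi\prod_{\mu\in S}e^{h_\mu},\qquad d\Pi_S=\frac{\prod_{\mu\in S}e^{h_\mu}}{m(S)}\,d\Pi.$$

**Proposition 8.** *Suppose that $\rho\le g_\mu\cdot g_\nu\le1$ for all $\mu,\nu$, and that $\ell\le P\le e^N$ and $N\ge2$. There are $\kappa,C_0\ge1$, depending only on $\rho$, such that the following holds. For every $S$ of size $k\ge\kappa N$ there is an event $\mathcal E$, determined by $W_1,\dots,W_\ell$, with these properties.*

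*(i) $\Pi_{S'}(\mathcal E)\ge1/2$ for $S'=S$, and for every $S'$ obtained from $S$ by adding or removing one index.*

*(ii) On $\mathcal E$ there is a unit vector $\mathbf u$ such that, for all $\mu$,*

$$|v_\ell(x_\mu)|\le2\,\mathbf u\cdot v_\ell(x_\mu),\qquad N(\gamma\rho^2k/N)^\ell\le e^{h_\mu}\le N(4\gamma k/N)^\ell.$$

*(iii) Under $\Pi_S(\cdot\mid\mathcal E)$, we have $\log\mathbb Ee^{s(h_\mu-\mathbb Eh_\mu)}\le C_0s^2\ell/k$ for all $\mu$ and all real $s$.*

*Proof.* Let $w$ be the centre of $(g_\mu)_{\mu\in S}$, and let $\Sigma$ be its matrix from Lemma 5. Put $w_\mu=w\cdot g_\mu\in[\rho,1]$. Use $w$ to define the vectors $\mathbf e_l$, and set

$$X_{l,\mu}=\frac{W_l(g_\mu)}{\sqrt{2k}\,w_\mu}-\mathbf e_l\mathbf e_{l-1}^\top,\qquad\mathcal E=\{\|X_{l,\mu}\|\le\delta\text{ for all }l\le\ell,\ \mu\le P\}.$$

Here $\delta$ is a small constant. All constants in this proof depend only on $\rho$.

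(i) Treat $g_0=w$ as one more gate vector. Let $\hat v_{l,\mu}$ be the direction of $v_l$ for the gate vector $g_\mu$, so that $\hat v_{l,0}=\mathbf e_l$. We show by induction that, with high probability under $\Pi_{S'}$,

$$|\hat v_{l,\mu}-\mathbf e_l|\le C_1\varepsilon\qquad\text{for all }0\le\mu\le P. \tag{13}$$

This is trivial for $l=0$. Assume it for $l-1$, with $\varepsilon$ small. The tensors $\phi_\mu=g_\mu\otimes\hat v_{l-1,\mu}$ then have inner products in $[\rho/2,1]$.

Given the earlier layers, the law of $W_l$ under $\Pi_{S'}$ is the Gaussian law tilted by $H((W_l\phi_\mu)_{\mu\in S'})$. Here $H$ is the Wick polynomial of the later layers, normalized so that its nonnegative coefficients sum to one. Apply Lemma 6 with $r=\rho/2$ and $J_\mu v=g_\mu\otimes v$. Except with probability $e^{-ck}$,

$$W_l\phi_\mu=(\omega\cdot\phi_\mu)\,\xi+O(\varepsilon\sqrt k),\qquad\omega\cdot\phi_\mu\ge\rho/2,\qquad|\xi|=\sqrt{2k}\,(1+O(\varepsilon)).$$

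Every $\hat v_{l,\mu}$ is therefore within $C\varepsilon$ of $\xi/|\xi|$. This $C$ does not depend on $C_1$, so (13) holds for $l$ with $C_1=2C$.

Property 3 of Lemma 5, with $\omega'=w\otimes\mathbf e_{l-1}$, gives $|\omega-\omega'|\le C(\varepsilon+1/k)$. Since $W_l(g_\mu)=\xi\omega^\top J_\mu+W'J_\mu$, we obtain $\|X_{l,\mu}\|\le C(\varepsilon+1/k)$. Choose $\varepsilon$ small in terms of $\delta$, and then $\kappa$ large. The total failure probability is at most $\ell e^{-ck}\le1/2$.

(ii) In the moving frame,

$$v_\ell(x_\mu)=\sqrt N\,(2\gamma kw_\mu^2/N)^{\ell/2}\,(Q+X_{\ell,\mu})\cdots(Q+X_{1,\mu})\,\mathbf e.$$

Use the first claim of Lemma 7, the bound $\|Q+X\|\le1+\delta$, and $\mathbf u=\mathbf e_\ell$.

(iii) In the moving frame, the weights range over the linear space where $W_l(w)\mathbf e=r_l\mathbf e$ for all $l$. The set $\mathcal E\cap\{\text{all }r_l>0\}$ is convex. On it, the log density of $\Pi_S$ is, up to a constant,

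$$(N-1)\sum_l\log r_l-\frac12|W|^2+\sum_{\mu\in S}h_\mu.$$

Also up to a constant,

$$h_\mu=\Psi(X_{1,\mu},\dots,X_{\ell,\mu},X_{\ell,\mu}^\top,\dots,X_{1,\mu}^\top).$$

For a tangent vector $\dot W$, define linear maps $\mathsf b_l$ and $\mathsf c_l$ on $\mathbb R^M$ by

$$\mathsf b_lg=(I-Q)\dot W_l(g)^\top\mathbf e,\qquad\mathsf c_lg=(I-Q)\dot W_l(g)\,\mathbf e.$$

They involve disjoint entries of $\dot W$, and $\mathsf c_lw=0$. By Lemma 7,

$$\sum_{\mu\in S}\mathrm d^2h_\mu[\dot W,\dot W]\le2\sum_{l<\ell}\operatorname{Tr}(\mathsf b_{l+1}\Sigma\,\mathsf c_l^\top)+\operatorname{Tr}(\mathsf c_\ell\Sigma\,\mathsf c_\ell^\top)+C\delta|\dot W|^2.$$

Since $\mathsf c_lw=0$ and $\Sigma\preceq1-\rho$ on $w^\perp$, the right side is at most $(1-\rho+C\delta)|\dot W|^2$. For small $\delta$, the log density is therefore $(\rho/2)$-strongly concave.

Lemma 7 also shows that each $h_\mu$ is $C\sqrt{\ell/k}$-Lipschitz on this set. For a density on a convex set whose logarithm is $a$-strongly concave, every $b$-Lipschitz function $h$ satisfies $\log\mathbb Ee^{s(h-\mathbb Eh)}\le s^2b^2/(2a)$ [17]. This proves (iii). ∎

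### C.5 Proof of Theorem 2

Take $\kappa$ from Proposition 8. Set $\gamma_0=1/(24\kappa)$, $\ell=L-D$, $k_0=\lceil\kappa N\rceil$ and $k_1=\lceil\kappa_1N\rceil$. The constant $\kappa_1=\kappa_1(\rho,\gamma,D)\ge\kappa+1$ is chosen below.

Let $\epsilon$ be the right side of (6). We may assume that $\epsilon<1$. For large $C$ this gives $P\ge2k_1$ and $\ell\le P\le e^N$, and $N$ is large.

**Upper bound for networks with large error.** Let $Z_\epsilon$ be the prior mass of networks that satisfy all training constraints and have $\Pr(yf<1)>\epsilon$. For every multiset $S$ of size $k\le k_1$,

$$Z_\epsilon\le\mathbb E_\Pi\Big[\prod_{\mu\in S}f(x_\mu)^2\;\mathbf 1\{\Pr(yf<1)>\epsilon\}\prod_{\mu\notin S}\mathbf 1\{y_\mu f(x_\mu)\ge1\}\Big].$$

Given the examples in $S$, the mean of the right side over the other examples is at most $e^{-\epsilon P/2}\,\mathbb E_\Pi\prod_{\mu\in S}f(x_\mu)^2$. Hölder's inequality in the last $D$ layers and $V$ gives

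$$\mathbb E_\Pi\prod_{\mu\in S}f(x_\mu)^2\le\big[(1+2k/N)^D\,2k/N\big]^k\,m(S)\le e^{CN}m(S).$$

There are $\binom{P+k_1}{k_1}$ such multisets. By Markov's inequality and a union bound, with probability at least $1-e^{-N}$,

$$Z_\epsilon\le m(S)\exp\big(CN\log(2+P/N)-\epsilon P/2\big)\qquad\text{for all }|S|\le k_1. \tag{14}$$

**Choice of the multiset.** Now suppose that the training set satisfies the two hypotheses of the theorem. Put

$$t=C_2(1+\ell\log P/N),\qquad\lambda=t+\log(16B^2\gamma^{-D}),$$

where $C_2$ is large and depends only on $\rho$. Since $\log P\le N$ and $B^2\le N\le e^\ell$, we have $0\le\lambda\le C_3\ell$, with $C_3$ independent of $\kappa_1$. Choose $\kappa_1$ so that $\gamma\rho^2\kappa_1\ge e^{C_3}$.

Let $S$ minimize $m(S)e^{-\lambda|S|}$ subject to $k_0\le|S|\le k_1$, and put $k=|S|$. Write $\mathbb E_{\mathcal E}$ for expectation under $\Pi_S(\cdot\mid\mathcal E)$. Proposition 8(i) gives

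$$\frac{m(S\pm\mu)}{m(S)}=\frac{\mathbb E_{\Pi_S}[e^{\pm h_\mu}\mathbf 1_{\mathcal E}]}{\Pi_{S\pm\mu}(\mathcal E)}\le2\,\mathbb E_{\mathcal E}e^{\pm h_\mu}.$$

By minimality,

$$2\,\mathbb E_{\mathcal E}e^{h_\mu}\ge e^\lambda\qquad\text{for all }\mu,\text{ if }k<k_1, \tag{15}$$

$$2\,\mathbb E_{\mathcal E}e^{-h_\mu}\ge e^{-\lambda}\qquad\text{for all }\mu\in S,\text{ if }k>k_0. \tag{16}$$

If $k=k_0$, Proposition 8(ii) bounds the left side of (15) by $2N3^{-\ell}<1$, a contradiction. If $k=k_1$, it bounds the left side of (16) by $2e^{-C_3\ell}/N<e^{-\lambda}$, again a contradiction. So both inequalities hold.

**Lower bound on the evidence.** By Proposition 8(iii), together with (15) and (16),

$$\mathbb E_{\mathcal E}h_\mu\ge\lambda-\log2-C_0\ell/k\quad\text{for all }\mu,\qquad\mathbb E_{\mathcal E}h_\mu\le\lambda+\log2+C_0\ell/k\quad\text{for }\mu\in S.$$

With conditional probability at least $1/2$, every $h_\mu$ is within $\sqrt{4C_0\ell\log(4P)/k}$ of its mean. Hence there is an event $\mathcal E'\subset\mathcal E$ with $\Pi_S(\mathcal E')\ge1/4$ on which

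$$h_\mu\ge\lambda-t\quad\text{for all }\mu,\qquad h_\mu\le\lambda+t\quad\text{for }\mu\in S.$$

The upper bounds give $\Pi(\mathcal E')\ge m(S)e^{-k(\lambda+t)}/4$. The lower bounds and Proposition 8(ii) give $A_\mu:=\mathbf u\cdot v_\ell(x_\mu)\ge2B\gamma^{-D/2}$.

Apply Lemma 2 with $C_*=2$, and use $N\ge CB^2\log P$. With conditional probability at least $e^{-3N}$,

$$y_\mu f(x_\mu)\ge\gamma^{D/2}A_\mu/(2B)\ge1\qquad\text{for all }\mu.$$

Therefore

$$Z\ge m(S)\exp\big(-CN\log(2B)-CL\log P\big). \tag{17}$$

Divide (14) by (17). The factor $m(S)$ cancels, and $Z_\epsilon/Z\le e^{-N}$ when the constant in (6) is large enough. ∎
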